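# Optimal k-wise Independent Noise for Differentially Private Rating Collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who randomizes $n$ ratings independently with an $\epsilon$-differentially private mechanism spends a budget $n\epsilon$. We ask what she must spend if the noise only has to be $k$-wise independent. For every mechanism and $k=o(n)$, the least pure privacy budget is $nC+h\sqrt{nV}+o(\sqrt{nk})$. Here $C$ and $V$ are the Shannon capacity and the dispersion of the mechanism, and $h$ is the largest zero of the Hermite polynomial of degree $\lceil k/2\rceil$. For randomized response we also find the third term, which gives the budget up to an additive $O(k)$ for all $k\le n$.

## 1 Introduction

A recommender system needs ratings, and its users may not want to hand them over. Zheng [1] proposed that each user perturb her own rating vector, missing values included, before sending it. He gave two ways to perturb one entry, the modified Laplace mechanism and the randomized response mechanism. With $n$ items, each is $n\epsilon$-differentially private.

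Consider how the $n$ perturbations are put together. The definitions in [1] use the same random variables for all the items. Read literally, they turn equal ratings into equal outputs, and this is not private for any finite budget. The intended reading is surely that the noise is drawn afresh for each item, which gives $n\epsilon$. Yet the error bound [1, Theorem 3] is valid under both readings, because it depends only on the law of one entry at a time.

So the dependence between items can change the privacy while the error bound stays fixed. Shared noise costs $\infty$, and independent noise costs $n\epsilon$. What does the best dependence cost?

A service provider usually needs more than one entry at a time. Similarities between items involve pairs of entries, and their variances involve four. We therefore require that any $k$ entries have *exactly* the law they would have under independent noise.

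We find the least budget under this requirement in Section 2. The cost per item falls from $\epsilon$ to the Shannon capacity. The price of $k$ appears in the second term, through a zero of a Hermite polynomial. In particular, passing from an odd $k$ to $k+1$ is almost free. Section 3 explains what the provider keeps, and treats small budgets. All proofs are in Section 4.

### Related work

With independent noise, the budget $n\epsilon$ can be improved only by relaxing the notion of privacy [2, 3]. The closest work to ours is by Bun, Nelson and Stemmer [4]. For binary randomized response, they approximate the independent mechanism within total variation $\beta$ by one with pure budget $O(\epsilon\sqrt{n\log(1/\beta)})$, when this quantity is small. The hypercube samplers of [5, 6] can be read as solutions of our problem, up to constant factors, for binary data and $k=1$. We keep the marginals of any order exact, allow any mechanism, and obtain matching constants. Dependence has also been used across users [7] and across samples from one distribution [8], which are different problems.

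Capacity and dispersion govern channel coding [9] and approximate channel simulation [10], so our first term is to be expected. In those problems the second term carries a Gaussian quantile of the permitted error. Here no error is permitted, and a quadrature node takes the place of the quantile.

The sum of $k$-wise independent fair bits can be confined to a window of width of order $\sqrt{nk}$, and to no smaller order when $k\ge2$ [11, 12]. Our Lemma 5 finds the sharp one-sided constant, for arbitrary bounded variables. Zeros of orthogonal polynomials are a classical obstruction of this kind [13]. We take the use of duality and of the moment problem from [14, 15].

## 2 Mechanisms

We consider one user, with rating vector $x=(x_1,\dots,x_n)$. The missing value is one of the possible ratings. Logarithms are natural.

### 2.1 Coupled mechanism

A mechanism is a family $W=(W_x)$ of probability laws on a common output space, indexed by the inputs. We do not require measurability in the input. It is $\epsilon$-differentially private if $W_x\le e^\epsilon W_{x'}$ for all inputs $x,x'$. As in [1], for a mechanism on rating vectors this concerns *any* two vectors.

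We write $Q\equiv_kP$ if two laws on a product space have the same marginal on every set of at most $k$ coordinates.

**Definition 1.** Let $W$ be a mechanism for one rating, and let $1\le k\le n$. A *$k$-wise coupling* of $W$ is a mechanism $Q$ on rating vectors with
$$Q_x\equiv_k W_{x_1}\otimes\dots\otimes W_{x_n}\quad\text{for every }x.$$
The *budget* $B_{n,k}$ is the infimum of the numbers $B$ for which some $k$-wise coupling is $B$-differentially private.

A coupling has the same output space as the independent mechanism, so the provider's algorithms run unchanged.

Throughout, $\ell=\lceil k/2\rceil$, and $h_\ell$ is the largest zero of the degree $\ell$ orthogonal polynomial of the standard Gaussian law. Thus $h_1=0$, $h_2=1$ and $h_3=\sqrt3$. In general $h_\ell\le2\sqrt\ell$ and $h_\ell\sim2\sqrt\ell$ [16].

### 2.2 General mechanism

Let $\pi$ be a finitely supported law on ratings, and put $\nu_\pi=\sum_x\pi(x)W_x$. Draw $X\sim\pi$ and $Z\sim W_X$. Let $I(\pi)$ and $V(\pi)$ be the mean and the variance of
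$$\imath(X,Z)=\log\frac{dW_X}{d\nu_\pi}(Z).$$

**Definition 2.** The *capacity* and the *dispersion* of $W$ are
$$C=\sup_\pi I(\pi),\qquad V=\lim_{\delta\downarrow0}\ \sup\{V(\pi):I(\pi)\ge C-\delta\}.$$

**Theorem 1.** *Fix an $\epsilon$-differentially private mechanism with $C>0$. If $n\to\infty$ and $1\le k=o(n)$, then*
$$B_{n,k}=nC+h_\ell\sqrt{nV}+o(\sqrt{nk}).$$

The input and output spaces are arbitrary, so the modified Laplace mechanism is included. The value of $k$ may be fixed or growing. If it grows, the second term is $(1+o(1))\sqrt{2nkV}$.

To see where $h_\ell$ comes from, note that pure privacy pays for the largest possible value of the log-likelihood ratio. Under independent noise this ratio is nearly Gaussian. A coupling must keep its first $k$ moments, and Gauss quadrature keeps them with the smallest largest value.

### 2.3 Randomized response mechanism

Here the ratings are $0,1,\dots,d$, with $0$ for the missing value. A rating is kept with probability $q=e^\epsilon/(e^\epsilon+d)$. Otherwise it is replaced by a uniformly chosen different symbol. With $q_0=1/(d+1)$, we have
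$$C=q\log\frac q{q_0}+(1-q)\log\frac{1-q}{1-q_0},\qquad V=\epsilon^2q(1-q).$$

**Definition 3.** Let $\mu$ be a law on $\{0,\dots,n\}$. The *counting mechanism* draws $J\sim\mu$ and keeps a uniformly random set of $J$ entries. It replaces each other entry, independently, by a uniformly chosen different symbol.

**Theorem 2.** *Fix $d\ge1$ and $\epsilon>0$. For randomized response, uniformly in $1\le k\le n$,*
$$B_{n,k}=nC+h_\ell\sqrt{nV}+\Big(\ell+\frac12\Big)\log\frac n\ell+O(\ell).$$
*The budget is attained by a counting mechanism, whose law $\mu$ is given by a linear program in $n+2$ variables.*

For fixed $k$, this determines the budget up to an additive constant:

| $k$ | $B_{n,k}$, up to $O(1)$ |
|---|---|
| 1 or 2 | $nC+\frac32\log n$ |
| 3 or 4 | $nC+\sqrt{nV}+\frac52\log n$ |
| 5 or 6 | $nC+\sqrt{3nV}+\frac72\log n$ |

With five stars and $\epsilon=1$, we have $C\approx0.100$. For a large catalogue, about nine tenths of the independent budget is saved.

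## 3 Utility

Suppose that the users apply a $k$-wise coupling independently of one another. Consider a statistic that is a sum of terms, each involving at most $k$ entries of any one user. Its expectation is the same as under independent noise.

With $k=1$, this preserves the bounds on the observation error $\rho$ in [1, Theorem 3], which come from Markov's inequality for sums over entries. With $k=2$, it preserves the bias and the covariance of all linear estimators. With $k=4$, it does the same for the item-by-item matrix of second moments. With $k=2j$, it preserves $\mathbb E\operatorname{tr}(NN^\top)^j$ for the noise matrix $N$, and hence the spectral norm bounds derived from this moment.

Theorems 1 and 2 keep $\epsilon$ fixed, so their budgets are large. For small budgets we need a bound that is uniform in $\epsilon$. Let $\Delta$ be the supremum of the total variation distance between $W_x$ and $W_{x'}$.

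**Theorem 3.** *For every $\epsilon$-differentially private mechanism and all $1\le k\le n$,*
$$\max\Big\{nC,\ \frac{\Delta\sqrt{nk}}{15}\Big\}\le B_{n,k}\le nC+132\,\epsilon\sqrt{nk}.$$

Pinsker's inequality and Hoeffding's lemma give $\Delta^2/2\le C\le\epsilon^2/2$. The modified Laplace mechanism has $\Delta\ge\tanh(\epsilon/4)$, and randomized response has $\Delta=(e^\epsilon-1)/(e^\epsilon+d)$. So for both, when $\epsilon\le1$ and $d$ is fixed,
$$B_{n,k}\asymp n\epsilon^2+\epsilon\sqrt{nk}.$$
A total budget $B\le n$ therefore allows $\epsilon$ of order $\min\{\sqrt{B/n},\,B/\sqrt{nk}\}$, where independent noise allows $B/n$.

There are two limitations. Independent noise also guarantees $\epsilon$ for two vectors that differ in one item, whereas our couplings promise only the guarantee for whole vectors. Also, for general mechanisms we prove that the couplings exist, but we give no efficient sampler.

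## 4 Proof

### 4.1 Tools

Let $P=P_1\otimes\dots\otimes P_n$, with expectation $\mathbb E$. A variable $Y_i$ depends on coordinate $i$ only, and $S=\sum_iY_i$. A real function has *degree at most $k$* if it is a finite sum of bounded functions, each depending on at most $k$ coordinates. Thus $Q\equiv_kP$ means that $Q$ and $P$ give such functions the same integrals. We write $f=f_+-f_-$ and $\beta(f)=\int f\,d\beta$.

**Lemma 1.** *Let $f$ have degree at most $k$, with $\mathbb E|f|=1$. Let the $Y_i$ be centered, with $|Y_i|\le b$.*

*(a) If the $Y_i$ are real, then $\mathbb E|fS|\le6b\sqrt{nk}$.*

*(b) If they are real or complex, then $|\mathbb E f\prod_i(1+Y_i)|\le\exp(4b\sqrt{nk}+5nb^2)$.*

*Proof.* First let the $Y_i$ be real. Take an independent copy of the coordinates, with sum $S'$. For real $s$ we have $\mathbb E|f|e^{sS}\le\mathbb E|f|e^{s(S-S')}$.

Swap each coordinate with its copy according to an independent fair sign $\xi_i$. This preserves the law. Given the original pairs, $f$ becomes a polynomial of degree at most $k$ in $\xi$, and $S-S'$ becomes $\sum a_i\xi_i$ with $|a_i|\le2b$. Such polynomials satisfy $\|f\|_2\le e^k\|f\|_1$ [17, Theorem 9.22]. By Cauchy–Schwarz in $\xi$,
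$$\mathbb E|f|e^{sS}\le e^{k+4s^2nb^2}.\tag{1}$$

Put $s_0=\sqrt{k/n}/(2b)$. Jensen's inequality for the law $|f|P$, with (1) at $\pm s_0$, gives $\mathbb E|fS|\le(2k+\log2)/s_0$. This proves (a).

We also have $\mathbb E|f|e^S\le\exp(4b\sqrt{nk}+4nb^2)$. If $s_0\ge1$, this follows from Jensen's inequality and (1) at $s_0$. If $s_0<1$, it follows from (1) at $s=1$, since then $k\le2b\sqrt{nk}$. To get (b), apply this bound to the real parts and use $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$. ∎

**Lemma 2.** *Let $g_0\le g_1$ be bounded functions. Let $\Lambda$ be a linear functional on a space of integrable functions, with $\Lambda f\le\mathbb E[g_1f_+-g_0f_-]$. Then $\Lambda f=\mathbb E[gf]$ for some $g$ with $g_0\le g\le g_1$.*

*Proof.* The upper bound is sublinear and continuous on $L^1$. Extend $\Lambda$ by the Hahn–Banach theorem, and represent the extension by $g\in L^\infty$. Testing on indicators and their negatives gives $g_0\le g\le g_1$. ∎

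Here is a first consequence, for real $Y_i$ as in Lemma 1. By Markov's inequality, the event $G=\{S\le12b\sqrt{nk}\}$ carries at least half of the mass of $|f|P$. Hence $\mathbb Ef=2\mathbb Ef_+-\mathbb E|f|\le2\mathbb E[f_+1_G]$. Lemma 2 gives a law
$$Q\equiv_kP\quad\text{with}\quad Q\le2\cdot1_GP.\tag{2}$$

**Lemma 3.** *Let the $Y_i$ be identically distributed, with mean $0$, variance $1$ and $|Y_i|\le b$. The functions*
$$e_j=\binom nj^{-1/2}\sum_{|T|=j}\prod_{i\in T}Y_i$$
*are orthonormal. The matrix $(\mathbb E[Se_ie_j])_{0\le i,j<\ell}$ is tridiagonal, with*
$$\mathbb E[Se_{j-1}e_j]=\sqrt{j(n-j+1)},\qquad\mathbb E[Se_j^2]=j\,\mathbb EY_1^3.$$
*Its extreme eigenvalues are within $(b+2)\ell$ of $\pm h_\ell\sqrt n$.*

*Proof.* A product of $Y_i$'s has mean zero if some index occurs exactly once. This gives the orthonormality and the entries. The Hermite zeros are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt j$. Our matrix differs from $\sqrt n$ times that one by at most $(b+2)\ell$ in norm. ∎

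We use three classical facts [16, 18]. Let $\beta$ be a law on $\mathbb R$ with monic orthogonal polynomials $\psi_j$, and let $x_1>\dots>x_\ell$ be the zeros of $\psi_\ell$.

- *Gauss quadrature.* Some law on these zeros has the same moments as $\beta$ up to order $2\ell-1$.
- *Markov–Lukács.* A polynomial of degree at most $2\ell$ that is nonnegative on $[u,v]$ is a sum of terms $g^2$ with $\deg g\le\ell$ and terms $(x-u)(v-x)g^2$ with $\deg g<\ell$.
- *Moment problem.* A linear functional on polynomials of degree at most $2\ell$ that is nonnegative on all those terms is represented by a finitely supported positive measure on $[u,v]$.

**Lemma 4.** *If $u<x_\ell$, $v>x_1$ and $\deg g<\ell$, then*
$$\beta\big((x-u)(v-x)g^2\big)\ge\Big[(x_\ell-u)(v-x_1)-\frac{\beta(\psi_\ell^2)}{\beta(\psi_{\ell-1}^2)}\Big]\beta(g^2).$$

*Proof.* Let $c$ be the coefficient of $x^{\ell-1}$ in $g$. The polynomial $(x-u)(v-x)g^2+c^2\psi_\ell^2$ has degree below $2\ell$. By Gauss quadrature, its integral is at least $(x_\ell-u)(v-x_1)\beta(g^2)$. By orthogonality, $c^2\beta(\psi_{\ell-1}^2)\le\beta(g^2)$. ∎

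### 4.2 Proof of Theorem 1

Constants may depend on $W$. If $|L|\le\epsilon$ and $\mathbb Ee^{-L}=1$, Taylor's formula gives
$$\mathbb EL\le\mathbb Ee^{-(L-\mathbb EL)}-1\le e^{2\epsilon}\operatorname{Var}L.\tag{3}$$
Taking $L=\imath$ shows that $V>0$. We will also use that $k\log(en/k)=o(\sqrt{nk})$.

**Lower bound.** Let $Q$ be a $B$-differentially private $k$-wise coupling. Draw $X\sim\pi^{\otimes n}$ and $Z\sim Q_X$, and put $\imath_i=\imath(X_i,Z_i)$. Write $\mathbb E_Q$ for this joint law. We have $\sum_x\pi(x)e^{\imath(x,z)}=1$ for every $z$, and $Q_x\le e^BQ_{x^0}$ for a fixed vector $x^0$. Hence
$$\mathbb E_Q\exp\Big(\sum_i\imath_i\Big)\le e^B.\tag{4}$$

Choose $\pi$, depending on $n$, with $I(\pi)\ge C-1/n$ and $V(\pi)\to V$. The variables $Y_i=(\imath_i-I(\pi))/\sqrt{V(\pi)}$ are $k$-wise independent and bounded by a constant $b$. Let $\lambda=h_\ell\sqrt n+O(k)$ be the top eigenvalue in Lemma 3, and let $g=\sum_{j<\ell}c_je_j$ correspond to a unit eigenvector. The function $(S-\lambda+1)g^2$ has degree at most $2\ell-1\le k$, so
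$$\mathbb E_Q[(S-\lambda+1)g^2]=1.$$
Now $S-\lambda+1=O(n)$ and $g^2\le\sum_{j<\ell}\binom njb^{2j}$. So the event $S>\lambda-1$ has probability at least $e^{-O(k\log(en/k))}$. By (4),
$$B\ge nI(\pi)+(\lambda-1)\sqrt{V(\pi)}-O\big(k\log(en/k)\big)=nC+h_\ell\sqrt{nV}-o(\sqrt{nk}).$$

**Upper bound.** The main step is to give (2) its sharp constant.

**Lemma 5.** *For all $b,\delta>0$ there is an $M$ with the following property. Let $n\ge Mk$. Let the $Y_i$ be real and centered, with $|Y_i|\le b/\sqrt n$ and $\operatorname{Var}S=1$. Put $t=h_\ell+4\delta\sqrt k$. Then some $Q\equiv_kP$ satisfies $Q\le M^k1_{\{S\le t\}}P$.*

*Proof.* Suppose that this fails for $M=1,2,\dots$. Along the counterexamples, $k/n\to0$. Call a quantity *negligible* if the $k$-th root of its absolute value tends to $0$ along this sequence. Negligible quantities can be added, and multiplied by $e^{O(k)}$. By Lemma 2, there are functions $f$ of degree at most $k$ such that
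$$\mathbb E|f|=1,\qquad\mathbb Ef>0,\qquad\mathbb E[f_+1_{\{S\le t\}}]\text{ is negligible}.\tag{5}$$

*i) Growth of the transform.* Put $H(\theta)=e^{-\theta^2/2}\,\mathbb E[fe^{\theta S}]$ for complex $\theta$. We claim that there is a $K=K(b)$ such that, for each fixed $R\ge1$, eventually
$$|H(\theta)|\le(KR)^k\quad\text{for }|\theta|\le R\sqrt k.\tag{6}$$

The variables $\phi_i=e^{\theta Y_i}/\mathbb Ee^{\theta Y_i}-1$ are centered, and eventually $|\phi_i|\le2bR\sqrt{k/n}$. The function $\Phi(z)=\mathbb E f\prod(1+z\phi_i)$ is a polynomial of degree at most $k$, since $f$ is orthogonal to products of more than $k$ distinct $\phi_i$. On $|z|=1/R$, Lemma 1(b) bounds it by $e^{(8b+20b^2)k}$. By the maximum principle for $\Phi(z)/z^k$, the value $|\Phi(1)|$ is at most $R^k$ times this bound. Finally,
$$H(\theta)=\Phi(1)\,e^{-\theta^2/2}\,\mathbb Ee^{\theta S}=\Phi(1)\,e^{O(|\theta|^3/\sqrt n)}=\Phi(1)\,e^{o(k)}.$$
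This proves (6).

*ii) Truncation.* Put $m=\lfloor(1+\gamma)k\rfloor$ and $\ell'=\lceil m/2\rceil\le k$. Here $\gamma\in(0,1)$ is fixed so small that $h_{\ell'}\le h_\ell+\delta\sqrt k$ for every $k$. This is possible because $m=k$ for $k<1/\gamma$, and $h_j\sim2\sqrt j$.

Let $H_m$ be the Taylor polynomial of $H$ of degree $m$. For $|\theta|\le R_0\sqrt k$ and $R\ge2R_0\ge2$, Cauchy's estimates and (6) give
$$|H(\theta)-H_m(\theta)|\le2(KR)^k(R_0/R)^{(1+\gamma)k}.$$
Since $R$ is arbitrary, the supremum of the left side is negligible for each fixed $R_0$. Taking $R=1$ in (6) also gives $|H_m(\theta)|\le(m+1)K^k(|\theta|/\sqrt k)^{2k}$ for $|\theta|\ge\sqrt k$.

*iii) Smoothing.* Let $\varphi_\tau$ be the centered Gaussian density with standard deviation $\tau\in(0,1]$, and put $s=\sqrt{1+\tau^2}$. Define
$$G_\pm(y)=\mathbb E[f_\pm\,\varphi_\tau(y-S)],\qquad G=G_+-G_-.$$
The Fourier transform of $G$ is $H(i\xi)e^{-s^2\xi^2/2}$. If we replace $H$ by $H_m$, we get the transform of $p\varphi_s$, where $p$ is a real polynomial of degree at most $m$. It satisfies $\int p\varphi_s=H(0)>0$.

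For fixed $\tau$, the two transforms are negligibly far apart in $L^1$. On $|\xi|\le R_0\sqrt k$ this follows from ii). Outside, they are bounded by $e^{-\tau^2\xi^2/2}$ and by $(m+1)K^k(\xi^2/k)^ke^{-\xi^2/2}$. The $k$-th roots of these two tail integrals tend to $0$ as $R_0\to\infty$, uniformly in $k$.

So $\sup|G-p\varphi_s|$ is negligible. By (5), so is $\tau^{-1}\mathbb E[f_+1_{\{S\le t\}}]$. By a diagonal argument, both remain negligible if $\tau\to0$ slowly enough, and we make this choice. Then $\varphi_\tau(\delta\sqrt k)$ is negligible too. Hence $G_+$ is uniformly negligible on $y\le t-\delta\sqrt k$.

*iv) Quadrature.* Put
$$u=-(3+3/\delta+50b)\sqrt k,\qquad v=sh_{\ell'}+\delta\sqrt k.$$
Eventually $v\le t-\delta\sqrt k$. On $[u,v]$ we have $\varphi_s\ge e^{-O(k)}$, so $p\le\eta$ there, for a negligible $\eta>0$.

Apply Lemma 4 to $\varphi_s$, with $\ell'$ in place of $\ell$. The ratio of squared norms is $s^2\ell'\le2k$, so the bracket is at least $k$. Also $(y-u)(v-y)=O(k)$ on $[u,v]$. Thus each Markov–Lukács term of $\eta-p$ has its integral over $[u,v]$ bounded by a constant times its integral over $\mathbb R$. Summing the terms,
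$$\int_u^v(\eta-p)\varphi_s\le O(1)\int_{\mathbb R}(\eta-p)\varphi_s\le O(\eta).$$
Therefore $\int_u^vG$ is negligible, and so is $\int_u^v(G_++G_-)$. When $S\in[u,v]$, we have $\int_u^v\varphi_\tau(y-S)\,dy\ge1/3$. We conclude that
$$\mathbb E[|f|1_{\{u\le S\le v\}}]\text{ is negligible}.\tag{7}$$

*v) Contradiction.* Put $\theta=25b\sqrt k$. The law proportional to $e^{-\theta S}P$ is a product law, under which $S$ has mean $-\theta(1+o(1))$. Apply Lemma 1(a) to this law. The recentered variables are bounded by $2b/\sqrt n$. So at least half of the mass of $|f|e^{-\theta S}P$ has $S$ within $24b\sqrt k$ of that mean, and hence in $[-2\theta,0]$.

The total mass is at least $e^{-6b\theta\sqrt k}$, by Jensen's inequality and Lemma 1(a) for $P$. Therefore
$$\mathbb E[|f|1_{\{-2\theta\le S\le0\}}]\ge\tfrac12e^{-2\theta^2-6b\theta\sqrt k}=e^{-O(k)}.$$
Since $[-2\theta,0]\subset[u,v]$, this contradicts (7). ∎

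Next we choose a reference law, by a variant of the usual redundancy–capacity argument. Let $D_x(\nu)$ and $V_x(\nu)$ be the mean and the variance of $\log(dW_x/d\nu)$ under $W_x$.

**Lemma 6.** *The quantity $\inf_\pi\sup_x[D_x(\nu_\pi)+\lambda V_x(\nu_\pi)]$ is at most $C$ for $\lambda=0$, and at most $C+\lambda V+o(\lambda)$ as $\lambda\downarrow0$.*

*Proof.* Let $c$ be a bounded function, and let $\pi$ maximize $\Psi(\pi)=I(\pi)+\pi(c)$ to within $t^2$. For $\pi'=(1-t)\pi+t\delta_x$,
$$I(\pi')=(1-t)I(\pi)+tD_x(\nu_\pi)-\mathrm{KL}(\nu_{\pi'}\|\nu_\pi).$$
The last divergence is at most the $\chi^2$ divergence, which is at most $t^2e^{2\epsilon}$. Hence
$$D_x(\nu_\pi)+c(x)\le\Psi(\pi)+O(t)\quad\text{for all }x.\tag{8}$$
Taking $c=0$ and $t\to0$ settles the case $\lambda=0$.

For $\lambda>0$, pick $\pi_0$ with $I(\pi_0)\ge C-\lambda$. Take $c(x)=\lambda V_x(\nu_{\pi_0})$ and $t=\lambda^2$. Then $I(\pi)\ge C-O(\lambda)$. For the midpoint $\bar\pi$ of $\pi$ and $\pi_0$,
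$$2C\ge2I(\bar\pi)=I(\pi)+I(\pi_0)+\mathrm{KL}(\nu_\pi\|\nu_{\bar\pi})+\mathrm{KL}(\nu_{\pi_0}\|\nu_{\bar\pi}).$$
By Pinsker's inequality, $\nu_\pi$ and $\nu_{\pi_0}$ are within $O(\sqrt\lambda)$ in total variation. All density ratios lie in $[e^{-\epsilon},e^\epsilon]$, so $V_x(\nu_\pi)=V_x(\nu_{\pi_0})+O(\sqrt\lambda)$ uniformly in $x$. Also $\sum_x\pi(x)V_x(\nu_\pi)\le V(\pi)\le V+o(1)$. Insert these estimates into (8). ∎

Apply Lemma 6 with $\lambda=h_\ell/(2\sqrt{nV})$. Let $\nu=\nu_\pi$ attain the infimum to within $1/n$. Fix $\delta>0$ and a rating vector $x$. Put
$$P_i=W_{x_i},\qquad L_i=\log\frac{dP_i}{d\nu},\qquad D=\sum_i\mathbb EL_i,\qquad\sigma^2=\sum_i\operatorname{Var}L_i\le n\epsilon^2.$$
By the inequality of arithmetic and geometric means, uniformly in $x$,
$$D+h_\ell\sigma\le D+\lambda\sigma^2+\tfrac12h_\ell\sqrt{nV}\le nC+h_\ell\sqrt{nV}+o(\sqrt{nk}).$$

If $D>nC/2$, then $\sigma^2\ge e^{-2\epsilon}nC/2$ by (3), and Lemma 5 applies to $Y_i=(L_i-\mathbb EL_i)/\sigma$. If $D\le nC/2$, we use (2), which confines $\sum L_i$ below $nC$ for large $n$. Since $dP/d\nu^{\otimes n}=e^{\sum L_i}$, both cases give a law $Q\equiv_kP$ with
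$$Q\le A\nu^{\otimes n},\qquad\log A=nC+h_\ell\sqrt{nV}+4\delta\epsilon\sqrt{nk}+o(\sqrt{nk}),$$
where $A$ does not depend on $x$.

Privacy also needs a lower bound on the density. Write $P_T$ and $Q_T$ for marginals. Put $1/a=\sum_{|T|\le k}e^{\epsilon|T|}$ and
$$\widetilde Q_x=a\nu^{\otimes n}+a\sum_{|T|\le k}\Big[e^{\epsilon|T|}P_T-\bigotimes_{i\in T}(\nu-P_i)\Big]\otimes Q_{T^c}.$$
Since $|\nu-P_i|\le e^\epsilon P_i$, each bracket lies between $0$ and $2e^{\epsilon|T|}P_T$. Hence
$$a\nu^{\otimes n}\le\widetilde Q_x\le(1+2e^{\epsilon k}A)\,\nu^{\otimes n}.$$

Consider the marginal on a set $U$ with $|U|\le k$. The first terms of the brackets contribute $P_U$ in total. A second term contributes only if $T\subseteq U$, and these contributions add up to $-a\nu^{\otimes U}$. So $\widetilde Q_x\equiv_kP$.

Thus $\widetilde Q$ is a $k$-wise coupling with budget at most $\log A+O(k\log(en/k))$. Since $\delta$ is arbitrary, Theorem 1 follows. ∎

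### 4.3 Proof of Theorem 2

Constants may depend on $d$ and $\epsilon$. Put $\beta=\mathrm{Bin}(n,q)$ and $\beta_0=\mathrm{Bin}(n,q_0)$. Then
$$\beta(j)/\beta_0(j)=e^{nC+\epsilon(j-nq)}.\tag{9}$$

**Reduction.** We claim that
$$e^{B_{n,k}}=\min_\mu\frac{\max_j\mu(j)/\beta_0(j)}{\min_j\mu(j)/\beta_0(j)},\tag{10}$$
where $\mu$ ranges over the laws on $\{0,\dots,n\}$ with the same first $k$ moments as $\beta$.

Given such a $\mu$, the counting mechanism keeps any prescribed $i\le k$ entries with probability $\mathbb E\binom Ji/\binom ni=q^i$. So it is a $k$-wise coupling. An output that agrees with the input in $j$ places has probability $(d+1)^{-n}\mu(j)/\beta_0(j)$. This proves one inequality.

Conversely, let $Q$ be a $B$-differentially private $k$-wise coupling. Give it a uniform input, and let $\mu$ be the law of the number of agreements. It has the required moments. Each $Q_x(z)$ lies between $\min_{x'}Q_{x'}(z)$ and $e^B$ times this minimum. Summing gives $a\beta_0\le\mu\le e^Ba\beta_0$, with $a=\sum_z\min_{x'}Q_{x'}(z)$. This proves (10).

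Taking $\mu(j)$ proportional to $r_j\beta_0(j)$ turns (10) into a linear program. We minimize $A$ subject to
$$1\le r_j\le A,\qquad\sum_jr_j\beta_0(j)\Big[\binom ji-\binom niq^i\Big]=0\quad(1\le i\le k).$$

We may assume that $\ell\le c_0n$ for a small constant $c_0$, since otherwise every term in the theorem is $O(\ell)$. In particular $n$ is large. Put $w=(q-q_0)/4$.

Apply Lemma 3 to normalized Bernoulli variables. The $e_j$ are then the orthonormal polynomials of $\beta$, and the rescaled eigenvalues are the zeros of $\psi_\ell$. Therefore
$$x_1=nq+h_\ell\sqrt{nq(1-q)}+O(\ell),\qquad\frac{\beta(\psi_j^2)}{\beta(\psi_{j-1}^2)}=j(n-j+1)q(1-q).\tag{11}$$
All the zeros are within $O(\sqrt{n\ell})$ of $nq$, so they exceed $nq-wn$.

**Lower bound.** Let $f(x)=(x-x_1)\prod_{i\ge2}(x-x_i)^2$. It has degree $2\ell-1\le k$ and vanishes at the Gauss nodes. So $\mu(f)=\beta(f)=0$ for every $\mu$ in (10), which gives
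$$e^{B_{n,k}}\ge\beta_0(f_-)/\beta_0(f_+).$$
The law $\beta_0$ gives probability at least $1/2$ to $j\le nq-2wn$. Hence $\beta_0(f_-)\ge\frac12(wn)^{2\ell-1}$.

Take $R\ge x_1-x_\ell$ to be a constant multiple of $\sqrt{n\ell}$. For small $c_0$ we have $2\ell/R\le\epsilon/2$. The polynomial $f$ is positive only at points $x_1+y$ with $y>0$, where
$$f\le y(y+R)^{2\ell-2}\le yR^{2\ell-2}e^{\epsilon y/2}.$$
Using (9) and $\beta(j)=O(n^{-1/2})$, we get
$$\beta_0(f_+)\le O(n^{-1/2})\,R^{2\ell-2}e^{-nC-\epsilon(x_1-nq)}.$$
By (11),
$$B_{n,k}\ge nC+h_\ell\sqrt{nV}+(\ell+\tfrac12)\log n-(\ell-1)\log\ell-O(\ell).$$
This implies the lower bound.

**Upper bound.** The budget is nondecreasing in $k$, so we take $k=2\ell$. We will solve the moment problem on the real line. The next lemma brings the solution back to the integers.

**Lemma 7.** *There is an integer $r=O(k)$ with the following property. For $J\sim\mathrm{Bin}(r,q)$ and any real $y$, some law on $\lfloor y\rfloor+\{0,\dots,r\}$ has the same first $k$ moments as $y+J$.*

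*Proof.* We may assume that $0\le y<1$ and $r\ge2k$. Let $p$ be a polynomial of degree at most $k$, with $\mathbb E|p(J)|=1$. By Lemma 2 with $g_0=0$ and $g_1=2$, it suffices to prove that $|\mathbb Ep(y+J)-\mathbb Ep(J)|\le1$.

Let $\nabla$ be the forward difference operator, and put $\mathsf T=\nabla(1+q\nabla)^{-1}$. Both lower the degree of a polynomial. Write $J$ as a sum of independent bits $\zeta_i$, and put
$$F(\theta)=(1+(q+\theta)\nabla)^rp(0)=\mathbb E\Big[p(J)\prod_{i\le r}\Big(1+\theta\,\frac{\zeta_i-q}{q(1-q)}\Big)\Big].$$
Let $b=1/(q(1-q))$ and $1\le j\le k$. Lemma 1(b) gives $|F|\le e^{9j}$ on the circle $|\theta|=j/(b\sqrt{rk})$. By Cauchy's estimate, $|F^{(j)}(0)|\le(e^9b\sqrt{rk})^j$. On the other hand, $F^{(j)}(0)=r(r-1)\cdots(r-j+1)\,\mathbb E\,\mathsf T^jp(J)$. Hence
$$|\mathbb E\,\mathsf T^jp(J)|\le\big(2e^9b\sqrt{k/r}\big)^j.$$

Translation by $y$ is the operator
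$$(1+\nabla)^y=\Big(1+\frac{\mathsf T}{1-q\mathsf T}\Big)^y=1+\sum_{j\ge1}c_j\mathsf T^j.$$
The function $(1+z/(1-qz))^y$ is analytic and bounded by $2$ on $|z|\le1/2$, so $|c_j|\le2^{j+1}$. Therefore
$$|\mathbb Ep(y+J)-\mathbb Ep(J)|\le2\sum_{j\ge1}\big(4e^9b\sqrt{k/r}\big)^j.$$
This is at most $1$ once $r\ge(12e^9b)^2k$. ∎

Put $\beta'=\mathrm{Bin}(n-r,q)$ and $\beta_0'=\mathrm{Bin}(n-r,q_0)$. From now on $\psi_j$ and $x_i$ refer to $\beta'$. Since $r=O(\ell)$, the estimates of the zeros remain valid. Put
$$u=nq-2wn,\qquad v=x_1+2\ell/w.$$
By Lemma 4, for $\deg g<\ell$,
$$\beta'\big((x-u)(v-x)g^2\big)\ge\ell n\,\beta'(g^2).\tag{12}$$

On $[0,n]$ we have $|\psi_j|\le n^j$. By (11) with $n-r$ in place of $n$, there is a constant $K\ge1$ with $\beta'(\psi_j^2)\ge j!\,(n/K)^j$ for $j\le\ell$. For $\deg g\le m\le\ell$, Cauchy–Schwarz then gives
$$\max_{[0,n]}g^2\le\beta'(g^2)\sum_{j\le m}\frac{(Kn)^j}{j!}\le e^\ell\Big(\frac{Kn}\ell\Big)^m\beta'(g^2).\tag{13}$$

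Take $a=(\ell/(eKn))^\ell$, and consider the functional $\beta'-a\beta_0'$. It is nonnegative on the terms $g^2$, by (13) with $m=\ell$. It is nonnegative on the terms $(x-u)(v-x)g^2$, by (12), by (13) with $m=\ell-1$, and by $(x-u)(v-x)\le n^2$. So its moments up to order $2\ell$ are those of a finitely supported positive measure $\kappa$ on $[u,v]$.

Apply Lemma 7 to each atom of $\kappa$. We get a measure $\tilde\kappa$ on the integers of $[u-1,v+r]\subset[0,n]$, with the same moments up to order $k$ as $\kappa*\mathrm{Bin}(r,q)$. Then
$$\mu=a\,\beta_0'*\mathrm{Bin}(r,q)+\tilde\kappa$$
is admissible in (10).

The first term of $\mu$ lies between $ae^{-\epsilon r}\beta_0$ and $ae^{\epsilon r}\beta_0$. On the support of $\tilde\kappa$ the law $\beta_0$ is decreasing, so $\tilde\kappa(j)/\beta_0(j)\le1/\beta_0(j^*)$ with $j^*=\lfloor v+r\rfloor$. Since $j^*-nq=O(\sqrt{n\ell})$, Stirling's formula gives $\beta(j^*)\ge n^{-1/2}e^{-O(\ell)}$. By (9) and (11),
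$$\Big(\frac\ell n\Big)^\ell e^{-O(\ell)}\le\frac{\mu(j)}{\beta_0(j)}\le\sqrt n\,e^{nC+h_\ell\sqrt{nV}+O(\ell)}\quad\text{for all }j.$$
Inserting this into (10) finishes the proof. ∎

### 4.4 Proof of Theorem 3

**Upper bound.** Let $\eta>0$. Lemma 6 gives a mixture $\nu$ with $D_x(\nu)\le C+\eta$ for every rating $x$. Fix a rating vector, and define $P$ and $L_i$ as in Section 4.2. Put $\omega=12\epsilon\sqrt{nk}$.

For $0\le t\le1$, let $\mathbb E_t$ refer to the product law proportional to $e^{t\sum L_i}\nu^{\otimes n}$, and put $S_t=\sum(L_i-\mathbb E_tL_i)$. For bounded $F$ we have $\frac d{dt}\mathbb E_tF=\mathbb E_t[FS_t]$. If $f$ has degree at most $k$, Lemma 1(a) gives $\mathbb E_t|fS_t|\le\omega\,\mathbb E_t|f|$. Integrating with $F=|f|$ and with $F=f$, we get
$$\mathbb E_0|f|\le e^\omega\,\mathbb E_1|f|,\qquad|\mathbb E_1f-\mathbb E_0f|\le(e^\omega-1)\,\mathbb E_0|f|.$$

i) Suppose that $\omega\le1/4$. The second inequality and Lemma 2 give $Q_x\equiv_kP$ with density in $[2-e^\omega,e^\omega]$ with respect to $\nu^{\otimes n}$. The budget is at most $3\omega$.

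ii) Suppose that $\omega>1/4$. The event $G=\{S_1\le4\omega\}$ carries at least three quarters of the mass of $|f|P$. Hence
$$\mathbb E_1f\le2\,\mathbb E_1[f_+1_G]-\tfrac12\mathbb E_1|f|\le2e^{n(C+\eta)+4\omega}\,\mathbb E_0f_+-\tfrac12e^{-\omega}\,\mathbb E_0f_-.$$
By Lemma 2, the budget is at most $n(C+\eta)+5\omega+\log4\le n(C+\eta)+11\omega$.

Letting $\eta\to0$ proves the upper bound.

**Lower bound.** Let $Q$ be a $B$-differentially private $k$-wise coupling. Jensen's inequality in (4) gives $B\ge nC$.

Take ratings $x^+,x^-$ and an event $A$ with $W_{x^+}(A)-W_{x^-}(A)=2\alpha>0$. Turn each output $z$, independently, into a random sign with mean $1_A(z)-\frac12(W_{x^+}(A)+W_{x^-}(A))$. We obtain a $B$-differentially private $k$-wise coupling of the mechanism on signs whose mean output is $\alpha$ times its input. Its capacity is at least $\alpha^2/2$, so
$$B\ge n\alpha^2/2.\tag{14}$$

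Give this coupling a uniform input, and let $Y_i$ be the product of the $i$-th input and output. These signs are $k$-wise independent with mean $\alpha$. By privacy, their density $\rho$ with respect to the uniform law lies in $[e^{-B},e^B]$. Below, $\mathbb E$ refers to the uniform law.

If $k=1$, then $n\alpha=\mathbb E[(\rho-1)S]\le(e^B-1)\sqrt n$. Together with (14), this gives $B\ge\alpha\sqrt n/2$.

If $k\ge2$, put $j=\lfloor k/2\rfloor$ and $g=(e_{j-1}+e_j)/\sqrt2$. By the formulas of Lemma 3, $\mathbb Eg^2=1$ and $\mathbb E[Sg^2]=\sqrt{j(n-j+1)}\ge\sqrt{nk/6}$. The function $g^2$ has degree at most $k$. By Jensen's inequality and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$e^B\ge\mathbb E[\rho g^2]=\mathbb E\Big[g^2\prod_i(1+\alpha Y_i)\Big]\ge\exp\big(\alpha\sqrt{nk/6}-n\alpha^2\big).$$
Together with (14), this gives $3B\ge\alpha\sqrt{nk/6}$.

In both cases, letting $2\alpha\to\Delta$ gives $B\ge\Delta\sqrt{nk}/15$. ∎
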